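\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newcommand{\rwd}{\mathsf{RWD}}
\newcommand{\prm}{\mathsf{PR}}

\title{Characterizing Power in Liquid Democracy: A Conservation Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grossi, Nitsche, Papasotiropoulos, Skibski, Skowron and Wąs showed that, when each voter names at most one proxy, five axioms single out Random Walk Decay centrality as a measure of voting power. We give a simpler proof. As a delegation tree is dismantled from its root, the axioms keep the depth-discounted total power of its endpoints constant, and the first and last values of this total are the two sides of the desired formula. We also give a short proof of the same authors' Clique-Entitlement guarantee for the selection rule \textsc{MaxMinAbsorb} under a specified tie-breaking, and show that it can fail when ties are broken arbitrarily.
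\end{abstract}

\section{Introduction}

In \emph{liquid democracy}, a participant who does not vote on an issue passes their vote to a proxy, who may in turn pass it on. On platforms such as LiquidFeedback \cite{behrens}, anyone along the resulting chain can interrupt it by voting. A distant supporter is therefore worth less than a direct one. If everybody delegates independently with probability $\alpha$, a supporter $d$ steps away contributes $\alpha^d$ votes in expectation.

Influence in such systems has been measured with PageRank \cite{boldi} and with power indices \cite{zhang}. Grossi et al.\ \cite{source} propose the expected number of votes instead, and identify it with the \emph{Random Walk Decay} centrality of Wąs, Rahwan and Skibski \cite{rwd}. Their main result \cite[Theorem~4]{source} characterizes this metric by five axioms. Its proof, the only one we know of, compares an arbitrary metric satisfying the axioms with Random Walk Decay. It inducts on the number of edges in a component, with a base case and three further cases according to the edges at the node considered.

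Several related results use other axioms. Random Walk Decay was characterized on general graphs in \cite{rwd}, by means of operations that are unavailable when each voter has one proxy. Emek et al.\ \cite{emek} characterized geometrically discounted sums on trees as reward mechanisms. Wąs and Skibski \cite{feedback} characterized Katz centrality and PageRank, in part by splitting off one incoming edge at a time. Finally, the way decay centrality decomposes across an edge of a tree is well known; see, e.g., \cite{riveros}.

\smallskip
\textbf{Our Contributions.}
\emph{First}, we prove the characterization at full strength from one conserved quantity. A telescoping sum replaces the induction over graphs and its case distinction. The sum \emph{produces} the formula, so uniqueness no longer relies on first checking that Random Walk Decay satisfies the axioms. The local moves, namely redirecting a delegation to a spare node and removing the only edge into an endpoint, come from Cases~2 and~3 of the proof in \cite{source}. Our addition is the invariant that they preserve when performed together. \emph{Second}, we obtain the two nontrivial axioms in the converse direction from a single observation. \emph{Finally}, as a secondary result, we prove the Clique-Entitlement guarantee \cite[Theorem~6]{source} without the PageRank equations used there, and supply a tie-breaking condition under which it holds.

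\section{Model and Terminology}

A \emph{graph} $G=(V,E)$ is finite and directed, and an edge $(u,v)$ means that $u$ delegates to $v$. Cycles and self-loops are allowed. As in \cite{source}, the electorate is variable, so a new node can always be added. A graph is \emph{functional} if each out-degree $\deg^+(u)$ is at most one. An \emph{endpoint} is a node without outgoing edges, and \emph{components} are weakly connected components. We write $x\rightsquigarrow v$ if some walk, possibly of length zero, leads from $x$ to $v$. In that case $d_G(x,v)$ is the least length of such a walk.

A \emph{power metric} $p$ assigns a real number $p_G(v)$ to each node $v$ of each functional graph $G$. For $\alpha\in(0,1)$ and any graph $G$, give a walk $(u_1,\dots,u_t,v)$, $t\ge0$, the weight $\alpha^t/\prod_{i=1}^t\deg^+(u_i)$. The \emph{PageRank} $\prm^\alpha_G(v)$ is the total weight of the walks ending at $v$. The \emph{Random Walk Decay} centrality $\rwd^\alpha_G(v)$ is the total weight of those among them that do not visit $v$ earlier.

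In a functional graph, a walk is determined by its first node and its length. Each $x\rightsquigarrow v$ thus starts exactly one of the walks counted by $\rwd$, and
\begin{equation}\label{eq:formula}
  \rwd^\alpha_G(v)=\sum_{x\rightsquigarrow v}\alpha^{d_G(x,v)}.
\end{equation}
This finite sum defines $\rwd^\alpha$ on functional graphs for every $\alpha>0$. We use the whole range because the axioms permit it.

\section{Axiomatic Characterization of the Power Metric}

We recall the axioms of \cite{source}. All graphs in this section are functional. The first two axioms describe what happens when a delegation to an endpoint is moved or created.

\begin{description}
\item[Endpoint Reassignment] If $u,v$ are endpoints of $G$, and $H$ results from replacing an edge $(w,u)$ by $(w,v)$, then $p_H(u)+p_H(v)=p_G(u)+p_G(v)$ and all other nodes keep their power.
\item[Origin of Endpoint Power] For some constant $\alpha>0$, the following holds in all graphs $G$. If $u$ is an endpoint, $v\ne u$ is isolated, and $H$ results from adding $(u,v)$, then $p_H(v)=p_G(v)+\alpha\,p_G(u)$.
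\end{description}

\noindent The other three fix the unit of power and say which parts of the graph are irrelevant to a voter.

\begin{description}
\item[Power of the Single User] The node of the graph $(\{v\},\emptyset)$ has power $1$.
\item[Lack-of-Self-Impact] Deleting the outgoing edge of a node does not change that node's power.
\item[Locality] Taking the disjoint union of $G$ with another graph does not change the power of any node of $G$.
\end{description}

\begin{theorem}[{\cite[Theorem~4]{source}}]\label{thm:main}
Let $\alpha>0$. A power metric on functional graphs satisfies the five axioms, with constant $\alpha$ in Origin of Endpoint Power, if and only if it equals $\rwd^\alpha$.
\end{theorem}

The idea is to let the voters of a delegation tree withdraw their delegations one by one, starting next to the root. When $u$ withdraws, their proxy loses exactly $\alpha$ times the power that $u$ then holds. Since $u$ lies one level deeper than the proxy, the total power of the endpoints, each discounted by $\alpha$ per level, does not change. At the start this total is the power of the root. At the end everyone is an isolated endpoint of power $1$, and the total is the sum in \eqref{eq:formula}. The complete proof is in the Technical Appendix.

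\section{Representative Slates and Tie-Breaking}

This section is independent of the previous one and allows arbitrary out-degrees. Let $n=|V|$ and $1\le k\le n$. The \emph{score} of a member $i$ of a slate $W\subseteq V$, $|W|=k$, is the limit, as $\alpha\to1$, of its PageRank after all edges leaving nodes of $W$ are deleted. The rule \textsc{MaxMinAbsorb} \cite{source} selects an \emph{optimal} slate, i.e., one whose least score is as large as possible. The rules \textsc{TopRank} and \textsc{TopDecay} select the $k$ nodes of $G$ with the largest $\prm^\alpha$ and $\rwd^\alpha$, respectively. The following requirement is due to Papasotiropoulos et al.\ \cite{networks}.

\begin{description}
\item[Clique-Entitlement] Each component $S$ that is a clique contains at least $\lfloor k|S|/n\rfloor$ members of the slate.
\end{description}

The statement in \cite[Theorem~6]{source} does not mention ties, but they matter. Take a two-node clique together with four isolated nodes, and let $k=3$. Every slate contains an isolated node, so every slate has least score $1$ and is optimal. Yet a slate of three isolated nodes denies the clique its seat. To break ties, call a member \emph{weak} if its score is below $n/k$.

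\begin{theorem}\label{thm:clique}
\textsc{MaxMinAbsorb} satisfies Clique-Entitlement when ties are broken in favor of slates with the fewest weak members. \textsc{TopRank} and \textsc{TopDecay} violate it for every $\alpha\in(0,1)$.
\end{theorem}

\section{Conclusions and Discussion}

We have derived the characterization of Random Walk Decay on functional graphs from a conservation law. The same argument covers unequal stakes and delegation probabilities, two extensions raised in \cite{source}. Fix positive numbers $s_x$ and $\alpha_x$ for every potential voter $x$. Require a single user $x$ to have power $s_x$, and replace $\alpha$ by $\alpha_u$ in Origin of Endpoint Power. In the proof, replace $\alpha^{d(x)}$ by the product $c(x,v)$ of $\alpha_y$ over the nodes $y\ne v$ on the path from $x$ to $v$. The power $s_z$ of the spare node still cancels in \eqref{eq:cut}, and $c(u,v)=\alpha_u\,c(w,v)$ for each tree edge $(u,w)$. The converse direction only needs $\alpha_a$ in place of $\alpha$ in $(\ast)$. Hence, on functional graphs, the modified axioms characterize $p_G(v)=\sum_{x\rightsquigarrow v}s_x\,c(x,v)$.

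\appendix
\section*{Technical Appendix}

\subsection*{Proof of Theorem~\ref{thm:main}}

\textbf{The axioms imply the formula.}
Let $p$ satisfy the axioms, and fix a node $v$ of a functional graph $G$. Delete the outgoing edge of $v$, if any, and then all components not containing $v$. This preserves the sum in \eqref{eq:formula}, and it preserves the power of $v$ by Lack-of-Self-Impact and Locality. What remains is connected and has fewer edges than nodes. We may thus assume that $G=(V,E)$ is a tree directed towards $v$.

Fix the depths $d(x)=d_G(x,v)$. For any graph $T$ obtained from $G$ by deleting edges, put
\[
  \Phi(T)=\sum_{x\text{ endpoint of }T}\alpha^{d(x)}\,p_T(x).
\]
Delete the edges $(u,w)$ of $G$ one at a time, in nondecreasing order of $d(u)$. We claim that $\Phi$ never changes.

Suppose that deleting $(u,w)$ turns $T$ into $T'$. By the chosen order, $w$ is already an endpoint of $T$. Take a new node $z$. Adding it to $T$ or $T'$ as an isolated node gives it power $1$ and changes no other power, by Locality and Power of the Single User. Let $H$ be the graph obtained from $T$ by redirecting $(u,w)$ to $z$, or equivalently from $T'$ by adding $(u,z)$. Then
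\begin{equation}\label{eq:cut}
  p_T(w)+1\;=\;p_H(w)+p_H(z)\;=\;p_{T'}(w)+1+\alpha\,p_{T'}(u).
\end{equation}
The first equality is Endpoint Reassignment. The second is Origin of Endpoint Power for $z$, together with Locality for $w$, whose component is the same in $H$ and $T'$. Cancel the $1$, multiply by $\alpha^{d(w)}$, and use $d(u)=d(w)+1$:
\[
  \alpha^{d(w)}p_T(w)=\alpha^{d(w)}p_{T'}(w)+\alpha^{d(u)}p_{T'}(u).
\]
The only new endpoint of $T'$ is $u$. Every endpoint of $T$ other than $w$ keeps its component, and hence its power. Thus $\Phi(T)=\Phi(T')$, as claimed.

Initially $v$ is the only endpoint, and finally all nodes are isolated and have power $1$. Therefore
\[
  p_G(v)=\Phi(G)=\Phi\bigl((V,\emptyset)\bigr)=\sum_{x\in V}\alpha^{d(x)}=\rwd^\alpha_G(v).
\]

\smallskip\noindent
\textbf{The formula implies the axioms.}
Power of the Single User and Locality are immediate from \eqref{eq:formula}. So is Lack-of-Self-Impact, since a shortest walk to $v$ uses no edge leaving $v$. For the other two axioms we use the following observation.
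\begin{quote}
$(\ast)$ Adding an edge $(a,b)$ between distinct endpoints of a functional graph $K$ raises the value of $b$ by $\alpha\,\rwd^\alpha_K(a)$ and changes no other value.
\end{quote}
Indeed, $b$ remains an endpoint, so the new walks are exactly the walks of $K$ ending at $a$, each extended by one step to $b$. None of them visits $a$ or $b$ twice.

Origin of Endpoint Power is a special case of $(\ast)$. For Endpoint Reassignment, let $K$ be $G$ without the edge $(w,u)$. By $(\ast)$, the values in $G$ and in $H$ arise from those in $K$ by adding the same amount $\alpha\,\rwd^\alpha_K(w)$ to $u$ and to $v$, respectively. \hfill$\qed$

\subsection*{Proof of Theorem~\ref{thm:clique}}

We exchange one member of the slate, as in \cite{source} and in the analysis of Proportional Approval Voting \cite{aziz}. Start a random walker at each node. A walker follows uniformly chosen outgoing edges and stops as soon as it is in $W$ or at an endpoint. Letting $\alpha\to1$ in the definition of PageRank, by monotone convergence, shows that the score of $i\in W$ is the expected number of walkers stopping at $i$.

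Let $W$ be an optimal slate with the fewest weak members. Suppose that a clique component $S$ contains $\ell$ members, where $\ell+1\le k|S|/n$. In particular, $\ell<k$ and $\ell<|S|$. The $k-\ell$ members outside $S$ share at most $n-|S|<(k-\ell)\,n/k$ walkers, so one of them is weak. Replace it by an unselected node of $S$.

The remaining members outside $S$ lose no walkers. The walkers starting in $S$ almost surely stop at the $\ell+1$ members in $S$, so by symmetry each of these has score $|S|/(\ell+1)\ge n/k$. The least score, which was below $n/k$, has therefore not decreased, while the number of weak members has. This contradicts the choice of $W$.

For the other two rules we use the example of \cite{source,networks}. It consists of a two-node clique, a three-node clique, and a sixth node with an edge to each node of the latter, with no self-loops. The sixth node has value $1$ under both centralities. In the smaller clique, $\prm^\alpha=1/(1-\alpha)$ and $\rwd^\alpha=1+\alpha$. In the larger one, $\prm^\alpha=(1+\alpha/3)/(1-\alpha)$, and walks of length at most one already give $\rwd^\alpha\ge1+4\alpha/3$. For $k=3$, both rules thus select the larger clique, although the smaller one is entitled to a seat. \hfill$\qed$

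\end{document}
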